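# Performative Prediction with Non-Convex Model Classes: Exact Rates and Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, the deployed model changes the data on which its successor is trained. Mofakhami, Mitliagkas and Gidel showed that, when the data are $\chi^2$-sensitive to the predictions, retraining over a convex class reaches the stable predictor at a linear rate $\rho$. For non-convex classes such as neural networks, they obtain the rate $2\rho$ for the squared loss, provided that every retraining target can be approximated. We first improve this rate to $\rho$ for every strongly convex loss. We then remove the assumption on the retraining targets. Without it, ordinary retraining can cycle for every $\rho>1/2$. We give a variance-penalized procedure that deploys an average of $n$ models and converges at rate $\rho\sqrt{1+1/n}$. A matching lower bound for all algorithms determines the minimax error exactly, including constants, at every horizon. The threshold for dimension-free convergence is therefore $\rho=\sqrt{n/(n+1)}$, which is $1/\sqrt2$ for a single model.

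## 1 INTRODUCTION

A credit score or a content filter changes the behavior of the people it evaluates. *Performative prediction* (Perdomo et al., 2020) describes this feedback by letting the data distribution depend on the deployed model. A basic goal is to find a *performatively stable* model, one that cannot be improved by retraining on the data it generates.

Mofakhami et al. (2023) brought neural networks into this theory by measuring sensitivity and convexity in terms of predictions. Common losses are convex in the predictions, but the set of functions computed by a fixed architecture is usually not convex. This paper determines how much that remaining non-convexity costs.

### 1.1 Background

Let $\mathcal F$ be the model class and let $\mathcal D(f)$ be the distribution induced by a predictor $f$. The strength of the feedback is measured by
$$\rho=\frac{\sqrt{C\epsilon}\,M}{\gamma},$$
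whose constants are defined in Section 2.1.

Theorem 2 of Mofakhami et al. (2023, arXiv version) has two parts. If $\mathcal F$ is convex, repeated risk minimization (RRM) is a $\rho$-contraction. If $\mathcal F$ is not convex, they take the squared loss and assume that $\mathcal F$ approximates, to within $\kappa$, both the stable predictor $f^*$ and the regression function of $\mathcal D(f)$ for every $f\in\mathcal F$. They then prove
$$\|f_{t+1}-f^*\|\le 2\rho\,\|f_t-f^*\|+\Big(3\rho+\frac{2C}{\gamma c}+\sqrt{\frac Cc}\Big)\kappa. \tag{1}$$
This bound contracts only for $\rho<1/2$. It also leaves an error floor even when $f^*\in\mathcal F$, because $\kappa$ accounts for the responses to all models, including poor ones.

### 1.2 Our contributions

**Theorem 1 (Informal).** *Let $\mathcal F$ be any class, let the loss be strongly convex in the predictions with bounded gradient, and let $\rho<1$.*

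1. *If all retraining targets can be approximated, RRM converges at rate $\rho$, with a smaller error floor than (1) gives.*
2. *Without that assumption, a procedure that deploys averages of $n$ members of $\mathcal F$ converges at rate $\rho\sqrt{1+1/n}$ whenever this number is below one. Its error floor depends only on how well $\mathcal F$ represents $f^*$, and is zero if $f^*\in\mathcal F$.*
3. *No algorithm that deploys combinations of $n$ members has a better worst-case rate. When $f^*$ lies in the closed convex hull of $\mathcal F$, the error floor is exactly optimal too.*

The first statement has a short proof. The second and third are the main results. When $f^*\in\mathcal F$ and nothing else is assumed about the class, they give the following picture.

| Deployed predictor | RRM can cycle when | Optimal rate | Uniform convergence is possible exactly when |
|---|---|---|---|
| One model | $\rho>1/2$ | $\sqrt2\,\rho$ | $\rho<1/\sqrt2$ |
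| Combination of $n$ models | $\rho>1/2$ | $\rho\sqrt{1+1/n}$ | $\rho<\sqrt{n/(n+1)}$ |

### 1.3 Related work

The closest follow-up to Mofakhami et al. (2023) is Khorsandi et al. (2025), whose upper bounds require a convex class. They remove $C$ from the rate by changing the norm in the sensitivity assumption, and they show that this rate is tight for RRM. For algorithms that retrain on affine combinations of past distributions, they prove a lower bound of order $(\rho/(2+1/e))^t$. The convex case of our Theorem 3 raises this to $\rho^t$ and covers all algorithms. Our hard instances have a fixed feature distribution, so they satisfy both versions of the sensitivity assumption.[^1]

Other work addresses different questions. Li and Wai (2024) study stationary points of losses that are non-convex in the parameters. Hardt (2026) analyzes strong feedback with affine structure. Farina and Perdomo (2026a,b) find stable *mixtures* without any sensitivity assumption, through no-regret learning or through cutting planes whose cost depends on the dimension. Anagnostides et al. (2026) prove hardness results beyond the contractive regime. We seek dimension-free convergence to a single stable predictor while deploying only members of a non-convex class.

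Several of our tools come from elsewhere. The training objective is a form of $Q$-aggregation (Rigollet, 2012; Dai et al., 2012), and Lemma 3 adapts Propositions 3 and 4 of Lecué and Rigollet (2014). Sampling from a convex combination is Maurey's method (Pisier, 1981), which Barron (1993) applied to networks. Liu and Barber (2020) showed that nearest-point projection can be suboptimal in sparse and low-rank optimization. Lower bounds that reveal one direction per query go back to Nemirovsky and Yudin (1983), and Khorsandi et al. (2025) also use them. Our contribution is to match the aggregation penalty to the number of sampled models, and to construct instances on which the resulting recursion is exact.

[^1]: Lemma 1 of Khorsandi et al. (2025) states a two-snapshot recurrence with factor $\sqrt3\rho/2$, which would contradict Theorem 3 for $\rho$ near one. We do not use it, and it appears to fail as stated. For $U(f)=rf$ in Lemma 1 below, that scheme is $f_{t+1}=r(f_t+f_{t-1})/2$. Its increments decay like $z^t$, where $z^2=r(1+z)/2$, and $z\to1$ as $r\to1$.

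## 2 FRAMEWORK AND MAIN RESULTS

Predictors may be vector-valued, and $|\cdot|$ denotes the Euclidean norm. We write $\|\cdot\|$ for the $L^2$ norm under the base feature distribution and $\|\cdot\|_f$ for the $L^2$ norm under $\mathcal D(f)$. The distribution $\mathcal D(f)$ has density $p_f$ with respect to a common measure. The risk of $h$ after deploying $f$ is
$$R_f(h)=\mathbb E_{(x,y)\sim\mathcal D(f)}\,\ell(h(x),y),$$
which we assume to be finite.

Let $\mathcal F_n$ be the set of convex combinations of at most $n$ members of $\mathcal F$. Thus $\mathcal F_1=\mathcal F$, and $\mathcal F_\infty$ is the convex hull.

Stability is defined relative to a closed convex set $\mathcal K\supseteq\mathcal F$ in $L^2$. One choice is the set of all measurable functions into a compact convex prediction set, which corresponds to the setting of (1). Another is the closed convex hull of $\mathcal F$.

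**Definition 2.1 (Stability).** A predictor $f^*\in\mathcal K$ is *performatively stable* if it minimizes $R_{f^*}$ over $\mathcal K$.

**Definition 2.2 (RRM).** RRM on $\mathcal F$ starts from $f_0\in\mathcal F$ and takes $f_{t+1}$ to be any minimizer of $R_{f_t}$ over $\mathcal F$.

For a finitely supported probability measure $\mu$ on $\mathcal F$, put
$$\bar\mu=\mathbb E_{v\sim\mu}v,\qquad V(\mu)=\mathbb E_{v\sim\mu}\|v-\bar\mu\|^2,\qquad V_f(\mu)=\mathbb E_{v\sim\mu}\|v-\bar\mu\|_f^2 .$$
All measures on $\mathcal F$ below are finitely supported.

**Definition 2.3 (RAS).** *Repeated Aggregation and Sampling*, with size $n<\infty$ and tolerances $\tau_t$, starts from any $f_0\in\mathcal K$ and repeats two steps.

1. Find a measure $\mu_t$ that minimizes, to within $\tau_t$,
$$Q_t(\mu)=R_{f_t}(\bar\mu)+\frac{\gamma}{2(n+1)}V_{f_t}(\mu).$$
2. Draw $v_1,\dots,v_n$ independently from $\mu_t$ and deploy $f_{t+1}=\frac1n\sum_i v_i\in\mathcal F_n$.

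Here $\gamma$ is the strong convexity constant of the loss. The procedure does not use $\rho$, and $\mu_t$ exists whenever $\tau_t>0$. If $\mathcal F$ is convex and $\tau_t=0$, then $\mu_t$ is a point mass and RAS is RRM.

For the squared loss, $Q_t(\mu)$ is the expected risk of an average of $n+1$ draws from $\mu$. In that case RAS trains for an ensemble of size $n+1$ and deploys one of size $n$.

### 2.1 Assumptions

We use the assumptions of Mofakhami et al. (2023), imposed on all $f,f',h,h'\in\mathcal K$. Their proof of (1) also uses them outside $\mathcal F$, since it applies the convex result to the larger class.

**Assumption 1 (A1, sensitivity).** $\chi^2(\mathcal D(f'),\mathcal D(f))=\int (p_{f'}-p_f)^2/p_f\le\epsilon\|f-f'\|^2$.

**Assumption 2 (A2, norm ratio).** $c\|h-h'\|_f^2\le\|h-h'\|^2\le C\|h-h'\|_f^2$, where $0<c\le C$.

**Assumption 3 (A3, strong convexity).** Each $\ell(\cdot,y)$ is continuously differentiable and $\gamma$-strongly convex.

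**Assumption 4 (A4, bounded gradient).** $|\nabla\ell(h(x),y)|\le M$, where the gradient is taken in the prediction.

We assume $\rho<1$ throughout and write
$$\Lambda=C/c,\qquad q_n=\rho\sqrt{1+1/n},\qquad D=2M/\gamma .$$
By A3 and A4, $\gamma|h(x)-h'(x)|\le 2M$. Hence $\mathcal K$ has diameter at most $D$ in each of our norms.

The risk $R_f$ is $\gamma$-strongly convex and $M$-Lipschitz on $\mathcal K$ in $\|\cdot\|_f$, so it has a unique minimizer $T(f)\in\mathcal K$. Theorem 2(a) of Mofakhami et al. (2023), applied to $\mathcal K$, states that
$$\|T(f)-T(f')\|\le\rho\|f-f'\|. \tag{2}$$
The stable predictor $f^*$ therefore exists and is unique.

We measure the richness of $\mathcal F$ in three ways:
$$\omega=\sup_{f\in\mathcal F}\Big(\inf_{\mathcal F}R_f-\min_{\mathcal K}R_f\Big),\qquad
\kappa_*=\inf_{v\in\mathcal F}\|v-f^*\|,\qquad
s^2=\lim_{e\downarrow0}\ \inf_{\nu:\,\|\bar\nu-f^*\|\le e}V(\nu).$$
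The first concerns all retraining targets, while the other two concern only $f^*$. In the setting of (1), $\omega\le\kappa^2/(2c)$ and $\kappa_*\le\kappa$. If $f^*$ is in the closure of $\mathcal F$, then $s=0$. If $f^*$ is in the closed convex hull, then $s\le\sup_{v\in\mathcal F}\|v\|$.

The next lemma turns a contraction into a learning problem. It is proved in Appendix A.2.

**Lemma 1.** *Identify an $m$-dimensional Euclidean space $H$ with $L^2$ of the uniform distribution on $m$ points. Let $\mathcal F\subseteq S\subseteq H$, and let $U:S\to H$ be $r$-Lipschitz with $r<\rho$. Suppose that $S\cup U(S)\subseteq\mathcal K=[-b,b]^m$. Then there is a squared-loss problem satisfying A1–A4, with $C=c=\gamma=1$ and $\sqrt\epsilon M=\rho$, such that*
$$R_f(h)=\tfrac12\|h-U(f)\|^2+\mathrm{const}(f)\qquad\text{for all } f\in S.$$
*For $f\in S$, the distribution $\mathcal D(f)$ is determined by $U(f)$, $b$, $r$ and $\rho$.*

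We use it first to show that RRM needs an assumption on the retraining targets, however large the ensemble.

**Proposition 1.** *For every $n<\infty$ and $\rho\in(1/2,1)$, there is a problem satisfying A1–A4, with $f^*\in\mathcal F$, on which RRM on $\mathcal F_n$ oscillates forever.*

*Proof.* Fix $r\in(1/2,\rho)$ and choose $B$ with $rB/(B+n)>1-r$. Take orthonormal vectors $e_0,e_1^\pm,\dots,e_n^\pm$. Let $\mathcal F$ consist of $0$ and the vectors
$$v_i^\pm=\pm e_0+B\Big(e_i^\pm-\frac1n\sum_{j=1}^ne_j^\pm\Big),\qquad i=1,\dots,n.$$
Apply Lemma 1 with $S=\mathcal F_n$ and $U(f)=-rf$. Then $f^*=0$ and $\pm e_0\in\mathcal F_n$.

We claim that $e_0$ is the unique point of $\mathcal F_n$ nearest to $re_0$. Let $h\in\mathcal F_n$ put weight $w_i$ on $v_i^+$, and set $w=\sum_iw_i$.

If every $w_i$ is positive, no other member is used. Then $\langle h,e_0\rangle=1$, so $\|h-re_0\|^2=(1-r)^2+\|h-e_0\|^2$.

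If some $w_i$ is zero, then $\langle h,e_i^+\rangle=-Bw/n$ and $\langle h,e_0\rangle\le w$. Therefore
$$\|h-re_0\|\ge\max\{r-w,\;Bw/n\}\ge\frac{rB}{B+n}>1-r.$$
This proves the claim. RRM thus maps $-e_0$ to $e_0$ and, by symmetry, $e_0$ to $-e_0$. ∎

### 2.2 Convergence of RRM and RAS

The optimization tolerance enters through
$$\xi_t=4C\big(D\sqrt{2\tau_t/\gamma}+\tau_t/\gamma\big),$$
which the learner can make as small as desired without further deployments.

**Theorem 2.** *Assume A1–A4 and $\rho<1$. Let $\mathcal F\subseteq\mathcal K$ be any nonempty class, and write $\Delta_t=\|f_t-f^*\|$.*

*(a) RRM on $\mathcal F$ satisfies*
$$\Delta_{t+1}\le\rho\Delta_t+\sqrt{2C\omega/\gamma}.$$
*In the setting of (1), with $\gamma=1$, this gives $\Delta_t\le\rho^t\Delta_0+\sqrt\Lambda\,\kappa/(1-\rho)$.*

*(b) RAS of size $n$ satisfies*
$$\mathbb E\Delta_{t+1}^2\le q_n^2\,\mathbb E\Delta_t^2+\frac{\Lambda s^2}{n}+\xi_t .$$
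*Hence, if $q_n<1$,*
$$\mathbb E\Delta_t^2\le q_n^{2t}\Delta_0^2+\frac{\Lambda s^2}{n-(n+1)\rho^2}+\sum_{j<t}q_n^{2(t-1-j)}\xi_j .$$

*(c) Suppose also that each $\ell(\cdot,y)$ is $\beta$-smooth and that $\mathbb E_{\mathcal D(f^*)}[\nabla\ell(f^*(x),y)\mid x]=0$. Then RAS of size $n$ satisfies*
$$\sqrt{\mathbb E\Delta_{t+1}^2}\le q_n\sqrt{\mathbb E\Delta_t^2}+\Big(1+\sqrt{2\Lambda\beta/\gamma}\Big)\kappa_*+\sqrt{\xi_t}.$$

Part (a) improves both terms of (1) for the same algorithm. The extra conditions in part (c) hold in the setting of (1), with $\beta=\gamma=1$. There, even $n=1$ gives the rate $\sqrt2\rho$, and only $f^*$ has to be approximated.

If $s=0$, $q_n<1$ and $\sum_t\xi_t<\infty$, part (b) gives $\sum_t\mathbb E\Delta_t^2<\infty$. The deployed predictors then converge to $f^*$ almost surely.

*Proof sketch for (b).* Write $f=f_t$, and suppose for simplicity that $\tau_t=0$ and $f^*\in\mathcal F$. Sensitivity implies that $f^*$ is nearly optimal on $\mathcal D(f)$:
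$$R_f(f^*)-\min_{\mathcal K}R_f\le\frac{\gamma\rho^2}{2C}\Delta_t^2 .$$
Comparing $\mu_t$ with the point mass at $f^*$ gives
$$\frac n{n+1}\|\bar\mu_t-f^*\|_f^2+\frac1{n+1}V_f(\mu_t)\le\frac2\gamma\big(R_f(f^*)-R_f(\bar\mu_t)\big).$$
The penalty weight $1/(n+1)$ makes the left side exactly $\frac n{n+1}\mathbb E\|f_{t+1}-f^*\|_f^2$. Combining the two displays with A2 gives the rate. Appendix A.1 contains the full proof.

**Remark 1.** The objective $Q_t$ is convex in $\mu$, by (6) below. Its Frank–Wolfe subproblem is a least-squares fit of one model to the targets $\bar\mu(x)-\frac{n+1}{\gamma}\nabla\ell(\bar\mu(x),y)$. Dai et al. (2012) study greedy schemes for such objectives. As in the analysis of RRM, we count deployments and treat model fitting as an oracle.

## 3 OPTIMALITY OF THE RATE

Fix $\rho\in(0,1)$, $\sigma\ge0$, $\Delta>0$ and $n\in\{1,2,\dots,\infty\}$, with the convention $1/\infty=0$.

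An *instance* is a problem satisfying A1–A4 with $\sqrt{C\epsilon}M/\gamma\le\rho$ and $\Lambda s^2\le\sigma^2$, together with a starting point $f_0\in\mathcal F_n$ such that $\|f_0-f^*\|\le\Delta$.

An *algorithm* knows the classes, the loss, the base distribution and these bounds. At round $j$ it observes $\mathcal D(f_j)$ exactly and chooses $f_{j+1}\in\mathcal F_n$. It may use the whole history, randomness and unlimited computation.

**Theorem 3.** *For every $t\ge0$,*
$$\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|f_t-f^*\|^2=\min\Big\{\Delta^2,\ \ q_n^{2t}\Delta^2+\frac{\sigma^2}{n}\sum_{j=0}^{t-1}q_n^{2j}\Big\}.$$
*The lower bound uses only the squared loss and a fixed feature distribution. When $\sigma=0$, it uses only instances with $f^*\in\mathcal F$.*

Thus, whenever any progress can be guaranteed, the recursion in Theorem 2(b) is exactly optimal. If $\rho\ge\sqrt{n/(n+1)}$, no number of deployments improves on the starting point in the worst case. The case $n=\infty$ shows that the rate $\rho^t$ of RRM on convex classes is optimal among all algorithms.

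*Proof sketch.* The models are the leaves of a wide tree with orthogonal edges, and $f^*$ is a hidden leaf. Each deployment reveals at most one more edge of its path. An ensemble of $n$ leaves that removes weight from the correct edge must put it on at most $n$ other edges. This inflates squared distances by the factor $1+1/n$, so the edge lengths can decay at rate nearly $q_n$ while the retraining map remains a $\rho$-contraction on $\mathcal F_n$. A second, orthogonal construction produces the $\sigma^2$ term. Appendix A.3 contains the full proof.

The threshold can also be reached without randomness.

**Proposition 2.** *Suppose that $n<\infty$, $s=0$ and $q_n<1$. There is a deterministic algorithm that deploys members of $\mathcal F_n$ and satisfies $\|f_t-f^*\|=O(\bar q^{\,t})$, where $\bar q<1$ depends only on $n$ and $\rho$. For $n=1$, one can take $\bar q=2\rho\sqrt{1-\rho^2}$.*

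This algorithm, given in Appendix A.4, needs more than RAS does. It uses $\rho$, the base norm and the minimizers $T(f_t)$.

## 4 NEURAL NETWORKS AND THE RIR PROCEDURE

**Finite width.** Let $\mathcal F$ consist of the neurons $x\mapsto a\,\psi(w^\top x+w_0)$ with $|a|\le B$, where $|\psi|\le1$. Then $\mathcal F_n$ is the set of two-layer networks of width $n$ whose output weights have $\ell_1$ norm at most $B$. Let $\mathcal K$ be the closed convex hull, so that $f^*$ is the stable network of infinite width and $s\le B$.

Under A1–A4, for any $\rho<1$ and $n>\rho^2/(1-\rho^2)$, Theorem 2(b) with $\tau_t\to0$ gives
$$\limsup_{t\to\infty}\mathbb E\|f_t-f^*\|^2\le\frac{\Lambda B^2}{n-(n+1)\rho^2}. \tag{3}$$
This bound does not involve the input dimension and requires no approximation of a regression function.

**Exact convergence.** Suppose that $f^*\in\mathcal F_k$. We can then use $\mathcal F_k$ as the base class, for which $s=0$. With the same $n$, RAS deploys networks of width $nk$ and converges to $f^*$ with no error floor. The same argument applies to $n$ parallel copies of any deep architecture that represents $f^*$.

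**Resample-if-Rejected.** Mofakhami et al. (2023, Theorem 3 and Remark 2) study a population that redraws its features with probability $f(x)+\delta$, with predictions and labels in $[0,1-\delta]$. For the squared loss they verify A1–A4 with $\rho=(1-\delta)/\delta$ and $\Lambda=(2-\delta)/\delta$. The bound (1) contracts for $\delta>2/3$, whereas Theorem 2(a) contracts for $\delta>1/2$.

This procedure leaves the regression function unchanged, so the feedback matters most for classes that cannot fit it. For any such class, take $\mathcal K$ to be its closed convex hull. Then $s\le(1-\delta)/2$, and (3) holds with this value in place of $B$ for every $\delta>1/2$.

## 5 DISCUSSION AND FUTURE WORK

When the stable predictor is representable, restricting deployments to $n$ members of an arbitrary class multiplies the optimal rate by exactly $\sqrt{1+1/n}$. Proposition 1 shows that a larger ensemble alone does not achieve this rate. The variance penalty and the sampling step together do.

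Theorem 3 is a worst case over classes, and its instances have high dimension and noisy labels. A particular architecture may allow faster convergence. Our results concern population risks, and we report no experiments. Finite-sample guarantees for RAS and the exact rate for deterministic algorithms remain open.

## 6 SOCIETAL IMPACT

This work is theoretical. Stability does not imply that a predictor is fair or that the behavior it induces is desirable. RAS also randomizes the deployed model, so one person may receive different predictions in different rounds. This should be weighed before it is used for consequential decisions.

# Supplementary Materials

## A PROOFS

### A.1 Proof of Theorem 2

For $f,h\in\mathcal K$, define
$$L_f(h)=\mathbb E_{\mathcal D(f)}\big[\nabla\ell(f^*(x),y)^\top(h(x)-f^*(x))\big],\qquad E_f=\frac{\rho}{\sqrt C}\|f-f^*\|.$$

**Lemma 2.** *For all $f,h\in\mathcal K$,*
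$$|L_f(h)-L_{f^*}(h)|\le\gamma E_f\|h-f^*\|_f, \tag{4}$$
$$R_f(f^*)-R_f(h)\le\tfrac\gamma2E_f^2 . \tag{5}$$

*Proof.* We use the Cauchy–Schwarz step of Mofakhami et al. (2023):
$$|L_f(h)-L_{f^*}(h)|\le M\int|h-f^*|\,|p_f-p_{f^*}|\le M\|h-f^*\|_f\sqrt{\chi^2(\mathcal D(f^*),\mathcal D(f))}.$$
Together with A1, this gives (4).

By A4 and dominated convergence, $L_{f^*}(h)$ is the right derivative at zero of $\alpha\mapsto R_{f^*}(f^*+\alpha(h-f^*))$. It is nonnegative because $f^*$ is stable and $\mathcal K$ is convex. With $d=\|h-f^*\|_f$, A3 and (4) now give
$$R_f(h)-R_f(f^*)\ge L_f(h)+\tfrac\gamma2d^2\ge-\gamma E_fd+\tfrac\gamma2d^2\ge-\tfrac\gamma2E_f^2 .\qquad∎$$

**Lemma 3.** *Let $\|\cdot\|_\circ$ be a Hilbert norm in which $\mathcal F$ has diameter at most $D$, and let $V_\circ$ be the corresponding variance. Let $R$ be $\gamma$-strongly convex on $\mathcal F_\infty$ in this norm, and let $\lambda\in(0,1)$. Suppose that $\mu$ minimizes $Q(\mu)=R(\bar\mu)+\frac{\gamma\lambda}2V_\circ(\mu)$ to within $\tau$, and put $b=\sqrt{2\tau/\gamma}$. Then, for every $\nu$,*
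$$(1-\lambda)\|\bar\mu-\bar\nu\|_\circ^2+\lambda V_\circ(\mu)\le\frac2\gamma\big(R(\bar\nu)-R(\bar\mu)\big)+\lambda V_\circ(\nu)+2Db+b^2 .$$

*Proof.* Put $d=\|\bar\mu-\bar\nu\|_\circ\le D$ and $\mu_\alpha=(1-\alpha)\mu+\alpha\nu$ for $\alpha\in(0,1]$. The law of total variance gives
$$V_\circ(\mu_\alpha)=(1-\alpha)V_\circ(\mu)+\alpha V_\circ(\nu)+\alpha(1-\alpha)d^2 .$$
Combining this with the strong convexity of $R$,
$$Q(\mu_\alpha)\le(1-\alpha)Q(\mu)+\alpha Q(\nu)-\tfrac\gamma2(1-\lambda)\alpha(1-\alpha)d^2 . \tag{6}$$
The left side is at least $Q(\mu)-\tau$. Rearranging and dividing by $\gamma\alpha/2$ yields
$$\frac2\gamma\big(Q(\mu)-Q(\nu)\big)+(1-\lambda)d^2\le\alpha D^2+\frac{b^2}\alpha .$$
If $b>0$, the choice $\alpha=b/(b+D)$ makes the right side at most $2Db+b^2$. If $b=0$, let $\alpha\to0$. Expanding $Q$ finishes the proof. ∎

#### A.1.1 Part (a)

Write $f=f_t$. Since $T(f)$ minimizes the strongly convex function $R_f$ over $\mathcal K$,
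$$\tfrac\gamma2\|f_{t+1}-T(f)\|_f^2\le R_f(f_{t+1})-R_f(T(f))\le\omega .$$
By A2, $\|f_{t+1}-T(f)\|\le\sqrt{2C\omega/\gamma}$. By (2), $\|T(f)-f^*\|\le\rho\Delta_t$. The triangle inequality gives the recursion.

For the squared loss, let $m_f$ be the regression function of $\mathcal D(f)$. For every $v\in\mathcal F$,
$$R_f(v)-\min_{\mathcal K}R_f\le\tfrac12\|v-m_f\|_f^2\le\frac{\|v-m_f\|^2}{2c}.$$
In the setting of (1) this gives $\omega\le\kappa^2/(2c)$. Summing the recursion proves the second claim. ∎

#### A.1.2 Part (b)

Condition on the history through the choice of $\mu_t$, and denote the conditional expectation by $\mathbb E_t$. Write $f=f_t$ and $\mu=\mu_t$. Independence of the $n$ draws gives, for any $\nu$,
$$\mathbb E_t\|f_{t+1}-\bar\nu\|_f^2=\|\bar\mu-\bar\nu\|_f^2+\frac1nV_f(\mu).$$
Apply Lemma 3 with $R=R_f$, the norm $\|\cdot\|_f$ and $\lambda=1/(n+1)$. Multiplying by $1+1/n\le2$ gives
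$$\mathbb E_t\|f_{t+1}-\bar\nu\|_f^2\le\Big(1+\frac1n\Big)\frac2\gamma\big(R_f(\bar\nu)-R_f(\bar\mu)\big)+\frac{V_f(\nu)}n+\frac{\xi_t}C .$$
Now use (5) with $h=\bar\mu$, multiply by $C$, and apply both sides of A2:
$$\mathbb E_t\|f_{t+1}-\bar\nu\|^2\le\Big(1+\frac1n\Big)\Big[\rho^2\Delta_t^2+\frac{2C}\gamma\big(R_f(\bar\nu)-R_f(f^*)\big)\Big]+\frac{\Lambda V(\nu)}n+\xi_t . \tag{7}$$

There is nothing to prove if $s=\infty$. Otherwise, choose measures $\nu_k$ with $\bar\nu_k\to f^*$ and $V(\nu_k)\to s^2$. Since $R_f$ is Lipschitz, $R_f(\bar\nu_k)\to R_f(f^*)$. The limit of (7) is
$$\mathbb E_t\Delta_{t+1}^2\le q_n^2\Delta_t^2+\Lambda s^2/n+\xi_t .$$
Take expectations and iterate, using $n(1-q_n^2)=n-(n+1)\rho^2$. ∎

#### A.1.3 Part (c)

In (7), let $\nu$ be the point mass at $v\in\mathcal F$, so that $V(\nu)=0$. Put $e=\|v-f^*\|$. The condition on the gradient gives $L_{f^*}(v)=0$. By smoothness and (4),
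$$R_f(v)-R_f(f^*)\le\gamma E_f\|v-f^*\|_f+\tfrac\beta2\|v-f^*\|_f^2 .$$
We have $\sqrt C E_f=\rho\Delta_t$, $\sqrt C\|v-f^*\|_f\le\sqrt\Lambda\,e$ and $\beta\ge\gamma$. The bracket in (7) is therefore at most $\big(\rho\Delta_t+\sqrt{\Lambda\beta/\gamma}\,e\big)^2$.

Taking expectations and applying Minkowski's inequality,
$$\sqrt{\mathbb E\Delta_{t+1}^2}\le e+\sqrt{\mathbb E\|f_{t+1}-v\|^2}\le e+q_n\sqrt{\mathbb E\Delta_t^2}+\sqrt{2\Lambda\beta/\gamma}\,e+\sqrt{\xi_t}.$$
Let $e$ decrease to $\kappa_*$. ∎

### A.2 Proof of Lemma 1

Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Extend $U$ in this way and compose it with the projection onto $\mathcal K$. The result is an $r$-Lipschitz map $U:\mathcal K\to\mathcal K$ that is unchanged on $S$.

Choose $y_0>b$ with $r^2(y_0+b)\le\rho^2(y_0-b)$. Under $\mathcal D(f)$, let $x$ be uniform, and let $y\in\{-y_0,y_0\}$ have conditional mean $U(f)(x)$. The base distribution has uniform $x$ and symmetric $y$.

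With the loss $\frac12(\hat y-y)^2$, the risk has the stated form. Assumptions A2–A4 hold with $C=c=\gamma=1$ and $M=y_0+b$. Finally,
$$\chi^2(\mathcal D(f'),\mathcal D(f))=\mathbb E_x\frac{\big(U(f')(x)-U(f)(x)\big)^2}{y_0^2-U(f)(x)^2}\le\frac{r^2\|f-f'\|^2}{y_0^2-b^2}\le\frac{\rho^2}{M^2}\|f-f'\|^2 .$$
So A1 holds with $\epsilon=\rho^2/M^2$. ∎

### A.3 Proof of Theorem 3

**Upper bound.** Keeping $f_0$ guarantees the first term of the minimum. For finite $n$, the second term follows by iterating the recursion in Theorem 2(b) and letting the tolerances tend to zero. For $n=\infty$, use RAS of size $n'$ and let $n'\to\infty$.

**Reduction for the lower bound.** Write $q=q_n$ and $\eta=1+1/n$. It suffices to treat the case
$$q<1,\qquad \Delta_\infty^2:=\frac{\sigma^2}{n(1-q^2)}<\Delta^2 .$$
In this case the claimed value is $\Delta_\infty^2+q^{2t}A$, where $A=\Delta^2-\Delta_\infty^2$.

In the remaining cases the claimed value is $\Delta^2$, and we use the fact that decreasing $\rho$ or $\sigma$ shrinks the set of instances. If $q\ge1$, take $\sigma=0$ and decrease $\rho$ so that $q$ is just below one. If $q<1$ and $\Delta_\infty\ge\Delta$, decrease $\sigma$ so that $\Delta_\infty$ is just below $\Delta$. Either way, the main case gives lower bounds that approach $\Delta^2$.

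**An inequality for sparse weights.** If $P$ and $P'$ are probability vectors with at most $n$ nonzero entries each, then
$$|P-P'|^2\ge\eta\,(P_i-P'_i)^2\qquad\text{for every } i. \tag{8}$$
This is trivial for $n=\infty$. For finite $n$, assume by symmetry that $P_i\ge P_i'$. The negative entries of $P-P'$ lie in the support of $P'$, and their absolute values sum to at least $P_i-P_i'$. By Cauchy–Schwarz, their squares sum to at least $(P_i-P_i')^2/n$. Adding the square of entry $i$ proves (8).

Now fix $r\in(0,\rho)$, $\delta\in(0,1)$, an integer $k>t$, and a large integer $N$, with $N>n$ if $n$ is finite. The instance is built from two orthogonal blocks.

**First block.** Put
$$u=(1-\delta)r\sqrt\eta<1,\qquad a_j=u^{j-1}\sqrt{A(1-u^2)/\eta}\quad(1\le j\le k).$$
Take orthonormal vectors $e_w$ indexed by the nonempty words $w$ of length at most $k$ over $\{1,\dots,N\}$. Write $w|j$ for the prefix of length $j$. Each word $w$ of length $k$ defines a *leaf*
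$$v_w=\sum_{j=1}^ka_je_{w|j}.$$
Let $w^\star$ be a hidden word of length $k$. Define $\pi_j(h)=\langle h,e_{w^\star|j}\rangle/a_j$, $\phi(z)=(z-\delta)_+/(1-\delta)$ and
$$U_1(h)=a_1e_{w^\star|1}+\sum_{j=1}^{k-1}a_{j+1}\,\phi(\pi_j(h))\,e_{w^\star|(j+1)} .$$
Since $\phi(1)=1$, the map $U_1$ fixes $v_{w^\star}$.

Let $h$ be a convex combination of at most $n$ leaves. Its coordinates on the words of length $j$ equal $a_j$ times a probability vector with at most $n$ nonzero entries. Moreover, $\pi_1(h)\ge\dots\ge\pi_k(h)$. For two such combinations, applying (8) at each level gives
$$\|h-h'\|^2\ge\eta\sum_{j=1}^ka_j^2\big(\pi_j(h)-\pi_j(h')\big)^2 . \tag{9}$$
Since $a_{j+1}=ua_j$, it follows that
$$\|U_1(h)-U_1(h')\|^2\le\frac{u^2}{(1-\delta)^2}\sum_{j<k}a_j^2\big(\pi_j(h)-\pi_j(h')\big)^2\le r^2\|h-h'\|^2 .$$

**Second block.** If $n=\infty$ or $\sigma=0$, omit this block and set $W=0$. Otherwise, define $W>0$ by
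$$W^2=\eta r^2W^2+\sigma^2\Big(\frac1n-\frac1N\Big).$$
Since $\eta r^2<q^2$, we have $W\le\Delta_\infty$.

Take new orthonormal vectors $g_1,\dots,g_N,g'_1,\dots,g'_N$, and put $z_l=\sigma\big(g_l'-\frac1N\sum_jg_j'\big)$. The members of this block are the vectors $rWg_i+z_l$. For a hidden index $i^\star$, define
$$U_2(h)=r\big(W-\|h-rWg_{i^\star}\|\big)_+\,g_{i^\star}.$$
This map is $r$-Lipschitz and fixes $rWg_{i^\star}$.

A convex combination of at most $n$ members has the form $h=rW\sum_iP_ig_i+\sum_lP'_lz_l$, where $|P|^2\ge1/n$ and $|P'|^2\ge1/n$. It satisfies
$$\|h-rWg_{i^\star}\|^2=r^2W^2\big(1-2P_{i^\star}+|P|^2\big)+\sigma^2\big(|P'|^2-1/N\big). \tag{10}$$
If $P_{i^\star}=0$, this is at least $W^2$, and hence $U_2(h)=0$.

**The instance.** Let $\mathcal F$ consist of all pairs $(v_w,\ rWg_i+z_l)$, and let
$$f^*=(v_{w^\star},\ rWg_{i^\star}).$$
The map $U=(U_1,U_2)$, acting block by block, is $r$-Lipschitz on $S=\mathcal F_n\cup\{f^*\}$ and fixes $f^*$.

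Apply Lemma 1, choosing $b$ so that the cube contains $\mathcal F$ and the ball of squared radius $\sum_ja_j^2+r^2W^2$ about the origin. This choice does not depend on $(w^\star,i^\star)$, so neither does the information given to the algorithm in advance. The stable predictor of the resulting problem is $f^*$.

If the second block is present, $f^*$ is the uniform average over $l$ of the members $(v_{w^\star},\ rWg_{i^\star}+z_l)$. Their variance is $\sigma^2(1-1/N)$, so $s\le\sigma$. If the block is omitted, then $f^*\in\mathcal F$.

For finite $n$, let $f_0$ be the average of $(v_{jj\cdots j},\ rWg_j+z_j)$ over $j=1,\dots,n$. For $n=\infty$, let it be the average of all leaves. Level $j$ contributes at most $\eta a_j^2$ to $\|f_0-f^*\|^2$, and by (10) the second block contributes at most $W^2$. Thus
$$\|f_0-f^*\|^2\le\eta\sum_ja_j^2+W^2\le A+\Delta_\infty^2=\Delta^2 .$$
Every choice of $(w^\star,i^\star)$ therefore gives a valid instance.

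**What the algorithm can learn.** Fix the algorithm's random seed and draw $(w^\star,i^\star)$ uniformly. Call $h\in\mathcal F_n$ *$j$-blind* if $\pi_{j+1}(h)\le\delta$ and, when the second block is present, $P_{i^\star}=0$.

For a $j$-blind $h$, the monotonicity of the $\pi_i$ shows that $U(h)$ equals
$$U^{(j)}(h):=\Big(a_1e_{w^\star|1}+\sum_{i=1}^{j}a_{i+1}\phi(\pi_i(h))\,e_{w^\star|(i+1)},\ \ 0\Big).$$
The map $U^{(j)}$ depends on the hidden pair only through $w^\star|(j+1)$.

Consider an auxiliary run $\tilde f_0=f_0,\tilde f_1,\dots,\tilde f_t$. In this run, deployment $j$ is answered by the distribution of Lemma 1 with conditional mean $U^{(j)}(\tilde f_j)$. If the algorithm is undefined on some history, let it return $f_0$ there. By induction, $\tilde f_j$ is a function of $w^\star|j$ alone.

Given $w^\star|j$, the next letter of $w^\star$ and the index $i^\star$ are uniform. At most $1/\delta$ choices of that letter make $\pi_{j+1}(\tilde f_j)>\delta$. When the second block is present, at most $n$ choices of $i^\star$ make $P_{i^\star}>0$. By a union bound, the event that $\tilde f_j$ is $j$-blind for every $j\le t$ has probability $1-O(1/N)$. The implied constant depends only on $t$, $\delta$ and $n$.

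On this event the auxiliary answers are the true ones, so the two runs agree and $f_t$ is $t$-blind. Apply (9) with $h'=v_{w^\star}$, and apply (10):
$$\|f_t-f^*\|^2\ge\eta(1-\delta)^2\sum_{j=t+1}^ka_j^2+W^2=(1-\delta)^2A\,(u^{2t}-u^{2k})+W^2 .$$
After averaging over the seed, some fixed pair $(w^\star,i^\star)$ has expected error at least $1-O(1/N)$ times this quantity.

Let $N\to\infty$, then $k\to\infty$, and finally $\delta\to0$ and $r\to\rho$. The bound tends to $q^{2t}A+\Delta_\infty^2$, as required. ∎

### A.4 Proof of Proposition 2

For $\zeta>0$, set
$$\lambda=\frac1{1+n\zeta},\qquad\Gamma=(1+\zeta)\Big(1+\frac1{n\zeta}\Big),\qquad\bar q^{\,2}=\frac{\rho^2\Gamma}{1+\rho^2\zeta}.$$
Since $\rho^2\Gamma=\rho^2\zeta+q_n^2+\rho^2/(n\zeta)$, we have $\bar q<1$ for large $\zeta$. For $n=1$, the choice $\zeta=1/(1-2\rho^2)$ gives $\bar q^{\,2}=4\rho^2(1-\rho^2)$.

The algorithm maintains an auxiliary function $g_t$, starting from $g_1=f_0$. At round $t\ge1$, it finds an approximate minimizer $\mu$ of $\|\bar\mu-g_t\|^2+\lambda V(\mu)$.

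Apply Lemma 3 with the base norm and the $2$-strongly convex function $R=\|\cdot-g_t\|^2$. Because $s=0$, we may let $\bar\nu\to f^*$ with $V(\nu)\to0$. For a small enough tolerance, this gives
$$(1-\lambda)\|\bar\mu-f^*\|^2+\lambda V(\mu)\le G_t:=\|g_t-f^*\|^2+2^{-t}\bar q^{\,2t}.$$

Among the finitely many averages of $n$ points from the support of $\mu$, with repetition allowed, deploy the one nearest to $\bar\mu$ and call it $f_t$. A random such average has mean squared distance $V(\mu)/n$ from $\bar\mu$, so $\|f_t-\bar\mu\|^2\le V(\mu)/n$.

Put $a=\bar\mu-f^*$ and $b=f_t-\bar\mu$. Since $\Gamma(1-\lambda)=1+\zeta$ and $\Gamma\lambda=(1+1/\zeta)/n$,
$$\|a+b\|^2+\zeta\|a-b/\zeta\|^2=(1+\zeta)\|a\|^2+(1+1/\zeta)\|b\|^2\le\Gamma G_t . \tag{11}$$
After observing $\mathcal D(f_t)$, update
$$g_{t+1}=\frac{T(f_t)+\rho^2\zeta\,(\bar\mu-b/\zeta)}{1+\rho^2\zeta}.$$
Convexity of the squared norm, (2) and (11) give
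$$\|g_{t+1}-f^*\|^2\le\frac{\rho^2\|a+b\|^2+\rho^2\zeta\|a-b/\zeta\|^2}{1+\rho^2\zeta}\le\bar q^{\,2}G_t .$$
The quantity $\bar q^{\,-2t}\|g_t-f^*\|^2$ therefore grows by at most $2^{-t}$ in round $t$, so $G_t=O(\bar q^{\,2t})$. By (11), $\|f_t-f^*\|^2=\|a+b\|^2\le\Gamma G_t=O(\bar q^{\,2t})$. ∎
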